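# Tight second laws from noisy records: when measurement error does not hide the work of an overdamped information engine

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider overdamped systems that obey detailed balance at each value of a control, which a finite-memory controller updates periodically from noisy readings. The unavailable-information bound on the work is an equality when the state is read exactly, but it deteriorates with measurement error. We construct an explicit family of second-law inequalities that removes this loss. They use only the probabilities of the readings under prescribed control sequences. They hold for every device whose distance from equilibrium and switching energies obey fixed, arbitrarily large bounds. Their supremum is exactly the mean work, at any noise level and any finite measurement interval, if relaxation rates are finite and the sensor's response distinguishes all states. For bounded densities and switching energies, it need only distinguish the switching energies. For $M$ distinguishable states, equilibrium statistics of $2M+1$ readings already certify the work against all finite-rate devices. The condition on the sensor is also necessary for fully connected finite-state engines with memoryless binary control and long measurement intervals. Finally, a matrix logarithm of record probabilities gives the exact work for diffusion on an interval with any monotone, nonconstant sensor.

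---

A feedback controller can draw work from a single heat bath, and the second law must then include an information term [1,2]. Some of these terms, such as the transfer entropy and the Markovian mutual information [3], involve the true state of the system. The unavailable information [4,5] involves only the readings, taken once with feedback and once with the control sequence played backwards.

Ruiz-Pino and Prados [3] proved that this last bound is an equality for overdamped systems with conservative forces whose state is read exactly. With measurement errors, they found that the equality is lost and that the Markovian bound can be tighter. With Bellon, they later observed in an underdamped experiment that the unavailable-information bound is the one most degraded by noise [6]. Its extensions to imperfect measurements are in general strict inequalities [5,7]. That of Potts and Samuelsson [5] is saturated only when the entropy production of each run is a function of the readings of that run.

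These findings raise a question that refers to no particular information function. What is the best bound on the work that noisy readings can support, when the potentials, the error model and the state space are all unknown?

This Letter answers the question for systems with detailed balance, within the a priori bounds (3) below. If rates are finite and the sensor responds differently to different states, however slightly, the best bound is the work itself. Under a boundedness condition, it is enough that the sensor separates states with different switching energies. The missing information lies in the correlations between successive readings. We extract it with explicit inequalities, and show that the conclusion can fail if either finite rates or the sensor condition is dropped.

Minimising dissipation over all models consistent with the data is an idea from the inference of steady-state entropy production [8,9]. It asks for more than the identification of a hidden Markov model within a given class [10,11], because a second law must also hold for competing models with arbitrary hidden variables. Theorem 4 shows that the difference is real.

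*General framework—* The control $c$, the reading $y$ and the controller's memory $h$ take finitely many values. Readings are taken at integer times, in units of the measurement interval $\Delta t_{\rm m}$. The controller is a known rule

$$c_n=\phi(h_n,y_n),\qquad h_{n+1}=\psi(h_n,y_n),$$

and $c_n$ acts during $(n,n+1)$. This includes delays of any fixed number of periods. Ref. [3] corresponds to trivial memory and $c_n=y_n$.

Everything else is unknown and is called a *device*. It consists of:

1. A standard Borel state space, with mutually absolutely continuous equilibrium distributions $\pi_c\propto e^{-\beta V(x,c)}$.
2. Markov semigroups $K_c^t$ that obey detailed balance, that is, are self-adjoint in $L^2(\pi_c)$. We write $K_c=K_c^1$, and $(u,v)_c$, $\|u\|_c$ for the inner product and norm.
3. A sensor that returns $y$ with probability $\Theta_y(x)$, independently at each reading given the state.
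4. A periodic state, that is, a stationary joint law $\mu_h(dx)$ of $(h_n,x_n)$, with densities $g_{hc}=d\mu_h/d\pi_c\in L^2(\pi_c)$.

A device has *finite rates* if $K_c^tu\to u$ in $L^2(\pi_c)$ as $t\to0$, for every $u$. Ordinary overdamped diffusions and jump processes have finite rates.

The *signal* $\xi(x)=(\Theta_y(x))_y$ is what infinitely many simultaneous readings would reveal. Noise makes the signals of different states close. Coarse-graining makes them equal.

The mean work done on the system per period is

$$\beta\langle W\rangle=\beta\big\langle V(x_n,c_n)-V(x_n,c_{n-1})\big\rangle=\Big\langle \ln\frac{\pi_{c_{n-1}}}{\pi_{c_n}}(x_n)\Big\rangle. \tag{1}$$

Free energies cancel by stationarity. The average exists because $g_{hc}\ln g_{hc}$ is $\pi_c$-integrable.

The experimenter lets the engine reach its periodic state, replaces the feedback by a prescribed sequence $\vec c$, and keeps reading at the usual times. This gives the *record probabilities*

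$$p(h,\vec y\,|\,\vec c)=\int d\mu_h\;\Theta_{y_0}K_{c_0}\Theta_{y_1}\cdots K_{c_{n-1}}\Theta_{y_n}1, \tag{2}$$

where $\Theta_y$ acts by multiplication. They include both the closed-loop record and its backward replay.

Fix $\kappa<\infty$ and $E\le\infty$, as large as desired. The class $\mathcal K(\kappa,E)$ consists of all devices with

$$\|g_{hc}\|_c\le\kappa,\qquad \pi_c\le e^{E}\pi_{c'}\qquad\text{for all }h,c,c'. \tag{3}$$

It restricts neither the dimension, nor the rates, nor the sensor. For a given device in this class, define

$$\mathcal W_n=\inf\,\langle W\rangle', \tag{4}$$

where the infimum runs over all devices in the class with the same record probabilities over $n$ periods. No second law that is valid on the class and uses these records can improve on $\langle W\rangle\ge\mathcal W_n$.

*Thermodynamic balance—* Imagine reading the sensor $k$ times per period for $N$ periods, while the controller still uses only the readings at integer times. The extra readings are fictitious and will be eliminated shortly.

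Let $z=(z_0,\dots,z_{Nk})$ be this fine record. Its open-loop probability $p_k$ is given by Eq. (2), with each $K_c$ replaced by $k$ factors $K_c^{1/k}$ separated by readings. The pair $(h_0,z)$ fixes the controls $\vec c$ and the final memory $h_N$. Set

$$P(h_0,z)=p_k(h_0,z\,|\,\vec c),\qquad R(h_0,z)=p_k(h_N,z^R\,|\,\vec c^{\,R}), \tag{5}$$

where the superscript $R$ reverses a sequence. We use the same letters for the measures that also include the states, labelled in forward time. The measure $R$ is finite but need not be normalised.

Let $Q$ be the closed-loop measure started from $\pi_{c_0}(dx_0)\Theta_{y_0}(x_0)$ for each pair $(h_0,y_0)$. Its mass is at most the number of such pairs. Detailed balance, applied period by period, gives

$$dP=g_{h_0c_0}(x_0)\,dQ,\qquad dR=g_{h_Nc_{N-1}}(x_N)\,e^{-\Omega}\,dQ, \tag{6}$$

where

$$\Omega=\sum_{j=1}^{N-1}\ln\frac{\pi_{c_{j-1}}}{\pi_{c_j}}(x_j).$$

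Both factors $g$ are positive $P$-almost surely. Hence $P\ll R$, and

$$\sigma\equiv\ln\frac{dP}{dR}=\Omega+\ln g_{h_0c_0}(x_0)-\ln g_{h_Nc_{N-1}}(x_N).$$

The mean of $\Omega$ is $(N-1)\beta\langle W\rangle$. By stationarity, the other two terms contribute $\langle\ln(g_{h_nc_n}/g_{h_nc_{n-1}})(x_n)\rangle=\beta\langle W\rangle$.

Since $\sigma\ge a-e^{a-1-\sigma}$, every bounded function $a$ of the trajectory satisfies

$$N\beta\langle W\rangle\ge\int a\,dP-\int e^{a-1}\,dR. \tag{7}$$

This is the coarse-graining bound of Ref. [12] in the variational form of Ref. [13]. For $k=1$, the supremum over functions $a(h_0,z)$ is $\sum P\ln(P/R)$. That is the unavailable-information bound [4,5], with the replay started from the periodic state.

*Bounds for the work—* For $k>1$, the probabilities in Eq. (7) are not measured. Detailed balance, however, makes $K_c^{1/k}$ the positive $k$th root of $K_c$. This fact has been used to reconstruct fully observed dynamics from discrete samples [14]; see also [15]. Here we use it through a polynomial that approximates the root for all devices at once.

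Take the Bernstein polynomial

$$q_m(\lambda)=\sum_{j=0}^m\binom mj\Big(\frac jm\Big)^{1/k}\lambda^j(1-\lambda)^{m-j}=\sum_{j=1}^m b_j\lambda^j. \tag{8}$$

Define $\tilde P$ and $\tilde R$ by replacing every $K_c^{1/k}$ in Eq. (5) by $q_m(K_c)$.

The polynomial has no constant term. A factor $K_c^j$ with $j\ge1$ means that the control is held for $j$ periods and the intermediate readings are ignored. Thus $\tilde P$ and $\tilde R$ are linear combinations of the measured probabilities (2), over at most $Nkm$ periods. Their coefficients $b_{j_1}\cdots b_{j_{Nk}}$ do not depend on the device.

**Theorem 1.** *For every device in $\mathcal K(\kappa,E)$, all positive integers $N,k,m$, and every real function $a(h_0,z)$,*

$$\beta\langle W\rangle\ \ge\ \frac1N\sum_{h_0,z}\Big[a\tilde P-e^{a-1}\tilde R-\eta\,\big(|a|+e^{a-1}\big)\Big], \tag{9}$$

*where*

$$\eta=Nk\,\kappa\,e^{(N-1)E/2}\,(4m)^{-1/(2k)}.$$

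*If $E=\infty$, we take $N=1$ and omit the exponential.*

*Proof.* Each $K_c^t=(K_c^{t/2})^2$ has spectrum in $[0,1]$, and $(K_c^{1/k})^k=K_c$. So $K_c^{1/k}$ is indeed the positive root.

For $\lambda\in[0,1]$, let $X$ be binomial with parameters $(m,\lambda)$. Then $q_m(\lambda)=\langle(X/m)^{1/k}\rangle$ lies in $[0,1]$, and

$$|q_m(\lambda)-\lambda^{1/k}|\le\langle|X/m-\lambda|^{1/k}\rangle\le(4m)^{-1/(2k)}.$$

By the spectral theorem, the same number bounds the operator norm of $q_m(K_c)-K_c^{1/k}$ in $L^2(\pi_c)$.

Now replace the $Nk$ propagators one at a time. Within a period with control $c$, all the other factors are contractions of $L^2(\pi_c)$. Each of the $N-1$ changes of norm between periods costs at most $e^{E/2}$. The integral against $\mu_h$ costs at most $\kappa$. Therefore $|\tilde P-P|\le\eta$ and $|\tilde R-R|\le\eta$. Inserting this in Eq. (7) gives Eq. (9). ∎

Theorem 1 is the first main result. Each inequality is linear in finitely many record probabilities, so it can be tested on finite samples with ordinary confidence intervals. We write $\mathcal B$ for the supremum of the right-hand side of Eq. (9) over $N,k,m,a$. By construction,

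$$\mathcal B\le\beta\lim_{n\to\infty}\mathcal W_n\le\beta\langle W\rangle. \tag{10}$$

*Work and noise-free signal—* Consider an observer who sees the signal itself at each measurement time. That observer's unavailable-information bound is

$$\mathcal U_N=\frac1N\sup_A\Big[\int A\,dP-\int e^{A-1}dR\Big],$$

where $A$ runs over bounded Borel functions of $h_0$ and $(y_j,\xi(x_j))_{j=0}^N$. The second main result is that noisy readings do at least as well.

**Theorem 2.** *Let a device in $\mathcal K(\kappa,E)$ have finite rates. Then $\mathcal B\ge\mathcal U_N$ for every $N$ allowed in Theorem 1. Moreover,*

$$\boxed{\ \beta\langle W\rangle=\mathcal B=\beta\lim_{n\to\infty}\mathcal W_n\ } \tag{11}$$

*in each of the following cases:*

*(a) The signal $\xi$ is injective.*

*(b) Every switching energy $V(x,c)-V(x,c')$ is a Borel function of $\xi(x)$, the densities $g_{hc}$ are bounded, and $E<\infty$.*

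These hypotheses concern only the actual device. Its competitors in Eq. (4) need satisfy only Eq. (3).

*Proof.* Let $k\ge2$ and $\ell=\lfloor\sqrt k\rfloor$. For $j<N$, let $\hat\xi_j$ be the vector of frequencies of the $\ell$ fine readings just after time $j$. For $j=N$, use those just before time $N$.

In equilibrium at a fixed $c$, the root-mean-square distance between $\hat\xi_j$ and $\xi(x_j)$ is at most

$$\ell^{-1/2}+\sup_{s\le\ell/k}\Big[2\sum_y\big(\Theta_y,(1-K_c^s)\Theta_y\big)_c\Big]^{1/2}.$$

The first term bounds the sampling error and the second the motion of the signal. Both vanish as $k\to\infty$, because the rates are finite.

Under $Q$, the law of a period with control $c$ is dominated by this equilibrium law times an integrable function of the period's initial state. That function does not depend on $k$. Hence $\hat\xi_j-\xi(x_j)\to0$ in $Q$-measure. The densities in Eq. (6) are $Q$-integrable and involve only integer-time variables, whose law does not depend on $k$. So the same convergence holds under $P$ and $R$.

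For continuous $A$, let $a(h_0,z)$ be $A$ with each $\xi(x_j)$ replaced by $\hat\xi_j$. In Eq. (9), let $m\to\infty$ and then $k\to\infty$. This gives

$$N\mathcal B\ge\int A\,dP-\int e^{A-1}dR.$$

The arguments of $A$ range over a compact metric space. Any bounded Borel $A$ is therefore an $L^1(P+R)$ limit of uniformly bounded continuous functions. Thus $\mathcal B\ge\mathcal U_N$.

In case (a), the state is a Borel function of the signal, and so $\sigma$ is a function of the arguments of $A$. Take $N=1$ and $A=1+\sigma^{(i)}$, where $\sigma^{(i)}$ is $\sigma$ truncated to $[-i,i]$. Since $e^{\sigma^{(i)}}\le1+e^\sigma$, dominated convergence gives

$$\mathcal U_1\ge1+\int\sigma\,dP-\int e^\sigma dR=\beta\langle W\rangle.$$

In case (b), take $A=\Omega$, which is bounded. By Eq. (6),

$$\int e^{\Omega}dR=\int g_{h_Nc_{N-1}}(x_N)\,dQ\le C,$$

with $C$ independent of $N$. Hence $N\mathcal U_N\ge(N-1)\beta\langle W\rangle-C$, and we let $N\to\infty$.

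In both cases, Eq. (10) completes the proof. ∎

Case (b) allows any number of hidden coordinates. An example is diffusion on a $d$-dimensional torus in smooth potentials $V_0(x)+U_c(x_1)$, with a signal that determines only $x_1$. The records need not determine the hidden coordinates' potential, yet they certify the work.

For finitely many states, no limit and no prescribed values of $\kappa$ and $E$ are needed. It suffices to use equilibrium records.

**Theorem 3.** *Let a device have $M$ states with distinct signals, finite rates, and a unique periodic state. Suppose that another finite-rate device, on any state space, has the same equilibrium statistics of $2M+1$ consecutive readings at each fixed $c$. Then, under the same controller, $\langle W\rangle'\ge\langle W\rangle$.*

The proof, given in the End Matter, combines reflection positivity [16] with the rank argument of truncated moment problems [17].

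*Limits of the record—* Neither finite rates nor the sensor condition can be dropped from Theorem 2.

Suppose first that relaxation is instantaneous, so that $K_c^tu=\int u\,d\pi_c$ for all $t>0$. Build a second device with instantaneous relaxation whose state is the reading itself, with $\pi'_c(y)=\int\Theta_y\,d\pi_c$ and $\mu'_h(y)=\int\Theta_y\,d\mu_h$. It has the same records, and Jensen's inequality keeps it in $\mathcal K(\kappa,E)$.

For this device, $\sigma$ is a function of the record, so it saturates the bound with $N=k=1$. Thus, for instantaneous relaxation, the unavailable-information bound is already optimal. All the improvement in Eq. (11) comes from the memory that the system retains between readings.

The third main result concerns the sensor.

**Theorem 4.** *Consider a finite-state device with all transition rates positive and a memoryless controller with two values $c=\pm$. Suppose that each value is chosen with positive probability in some state. Suppose also that two states have the same signal but different switching energies.*

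*Then, for every sufficiently large finite $\Delta t_{\rm m}$, there is a device with one more state that has exactly the same record probabilities under all control sequences and satisfies $\langle W\rangle'<\langle W\rangle$.*

Together with Theorem 2(b), this gives a dichotomy for fully connected finite-state engines with such a controller, at long measurement intervals and large enough finite $\kappa$ and $E$. *The optimal record-based second law is an equality if and only if the switching energy is a function of the signal.* The construction is in the End Matter.

*Application to model information engines—* A two-state engine shows the mechanism. Let $x,y\in\{\pm1\}$, $c=y$ and $\pi_c(x)=(1+cux)/2$, with $0<u<1$. Let the mean reading in state $x$ be $vx$, with $0<v\le1$. Deviations from equilibrium decay by a factor $r<1$ per period.

Then $\langle c_nx_n\rangle=v$ and $\langle c_nx_{n+1}\rangle=u+r(v-u)$, so

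$$\beta\langle W\rangle=-(1-r)(v-u)\operatorname{artanh}u.$$

In equilibrium at $c=+1$, the readings have mean $\bar y=uv$ and covariances $C_j=v^2(1-u^2)r^j$ at lags $j\ge1$. For $r=0$ the records depend only on $uv$, so even the sign of the work is undetermined. For every $r>0$,

$$r=\frac{C_2}{C_1},\qquad v^2=\bar y^2+\frac{C_1^2}{C_2},\qquad u=\frac{\bar y}{v}.$$

By Theorem 3, no finite-rate device with the same equilibrium statistics of five readings extracts more work.

Next, take the harmonic engine of Ref. [3], with Gaussian instead of uniform position error. The probability of a positive reading is strictly increasing in $x$, and the End Matter shows that $g_{hc}\in L^2(\pi_c)$. Theorem 2(a) applies with $E=\infty$. One noisy bit per period therefore certifies the exact work, for every positive error variance and every finite $\Delta t_{\rm m}$.

Finally, take the ring engine of Ref. [3] without external force, with uniform error of half-width $0<\Delta x<1$. Suppose the noisy position is recorded in bins narrower than $\min(\Delta x,1-\Delta x)$, with edges at the switching points. The error window then covers one whole bin and misses another, so the signal locates its endpoints. Again Theorem 2(a) applies.

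If only the control bit is recorded, the signal in general has plateaus, and Theorem 2 does not give the equality. An exact formula survives if the system is known to be one-dimensional.

To state it, let $v,w$ be words of $n$ readings, and define two sets of probabilities.

- Start in equilibrium at $c$ and switch blindly to $c'$ at time $0$. Then $F^{cc'}_{vw}$ is the probability of reading $v$ at times $-1,\dots,-n$ and $w$ at times $1,\dots,n$.
- For the running engine, $s^{cc'}_w$ is the probability that it switches from $c$ to $c'$ at time $0$ and, if then held at $c'$, reads $w$ at times $1,\dots,n$.

With $+$ denoting the Moore–Penrose inverse, set

$$\mathsf G^{cc'}=(F^{c'c'})^{+}\,(F^{cc'})^{\mathsf T}\,(F^{cc})^{+}\,F^{cc'}.$$

**Theorem 5.** *Let a device have finite rates and $E<\infty$. Assume either that $\xi$ is injective, or that the system diffuses on a bounded interval with reflecting ends in $C^1$ potentials, with some $\Theta_y$ monotone and not almost everywhere constant. Then*

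$$\beta\langle W\rangle=\lim_{n\to\infty}\sum_{c\ne c'}s^{cc'}\cdot\ln_E\!\big(\mathsf G^{cc'}\big)\,\mathbf 1. \tag{12}$$

*Here $\mathbf 1$ is the all-ones vector, and $\ln_E\lambda=\ln\max(\lambda,e^{-E})$ is applied as a matrix function.*

The unavailable information takes logarithms of ratios of individual record probabilities. Equation (12) takes the logarithm of a ratio of matrices of them, as in spectral methods for hidden Markov models [18,19].

By symmetry, the ring engine reduces to diffusion of $|x|$ on $[0,1]$ in linear potentials. Its binary sensor is monotone in $|x|$ and nonconstant for $0\le\Delta x<1$. Hence Eq. (12) gives its exact work from binary records, for every error short of open-loop control.

*Discussion—* Measurement noise and coarse-graining affect the second law differently. With detailed balance and finite rates, noisy records support a bound at least as tight as that of the noise-free signal. The deterioration found in Ref. [3] is therefore, in part, a property of the information functions used there. Coarse-graining can leave a gap that no record-based inequality closes.

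Fitting a minimal model does not close that gap. In Theorem 4, a device with an extra state reproduces every record and extracts more work. Adding hidden states can thus lower the work below that of the smaller model.

The equality (11) says nothing about efficiency. In Eq. (9), $m$ must grow at least exponentially with $k$, and the coefficients $b_j$ amplify sampling errors. Some divergence is unavoidable, since the two-state records lose the sign of the work as $r\to0$. Finding the optimal number of runs remains open.

All proofs use detailed balance for variables that are even under time reversal. They do not cover non-conservative forces or the underdamped engine of Ref. [6]. We also leave open whether the optimal bound equals the work for diffusions observed through a sensor with plateaus.

## End Matter

*Functions generated by the record—* For a word $w$ of length $n$, let

$$o^c_w=K_c\Theta_{w_1}\cdots K_c\Theta_{w_n}1.$$

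This is the probability of reading $w$ at fixed $c$, as a function of the initial state. Reversibility and the Markov property give

$$F^{cc'}_{vw}=(o_v^c,o_w^{c'})_c. \tag{13}$$

Let $\mathcal S_n^c$ be the span of the $o_w^c$, with $\mathcal S_0^c$ the constants. These spaces increase with $n$, as is seen by summing over the last letter. They satisfy $\mathcal S^c_{n+1}=\sum_yK_c\Theta_y\mathcal S^c_n$. Let $\mathcal S^c$ be the closure of their union.

**Lemma.** *For finite rates, $K_c$ is injective. The space $\mathcal S^c$ is invariant under $K_c$ and under multiplication by bounded Borel functions of $\xi$. It equals $L^2(\pi_c)$ if $\xi$ is injective, and also in the one-dimensional case of Theorem 5.*

*Proof.* We drop the index $c$. If $Ku=0$, then $K^{1/k}u=0$ for all $k$, so $u=0$ by finite rates.

The space $\mathcal S$ is invariant under each $K\Theta_y$, hence under their sum $K$. As $K$ is self-adjoint, it commutes with the projection $\Pi$ onto $\mathcal S^\perp$. For $u\in\mathcal S$,

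$$K\Pi\Theta_yu=\Pi K\Theta_yu=0.$$

Injectivity gives $\Theta_yu\in\mathcal S$. Thus $\Pi$ commutes with the self-adjoint operators $\Theta_y$ and with their bounded Borel functions. If $\xi$ is injective, $\mathcal S$ contains all bounded functions, because it contains $1$.

In the one-dimensional case, take the interval to be $[0,1]$ and the generator to be proportional to $\pi^{-1}\partial_x\pi\partial_x$. A level set of the monotone $\Theta_y$ shows that $\mathcal S$ is invariant under multiplication by $\chi=1_{x>x_*}$, for some $0<x_*<1$.

The Neumann eigenfunctions $\varphi_0=1,\varphi_1,\dots$ have simple eigenvalues $-\lambda_j$. Each therefore lies in $\mathcal S$ or in $\mathcal S^\perp$. Integration by parts gives

$$(\lambda_k-\lambda_j)(\varphi_j,\chi\varphi_k)=\pi(x_*)\,(\varphi_j\varphi_k'-\varphi_k\varphi_j')(x_*). \tag{14}$$

Suppose that $\varphi_k\in\mathcal S^\perp$. The left-hand side then vanishes whenever $\varphi_j\in\mathcal S$. Taking $j=0$ gives $\varphi_k'(x_*)=0$. Uniqueness for the differential equation then gives $\varphi_k(x_*)\ne0$. Hence $\varphi_j'(x_*)=0$ for every $\varphi_j\in\mathcal S$ as well.

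All eigenfunctions thus have zero derivative at $x_*$. Equation (14) with $j=0$ now makes $\chi$ orthogonal to every nonconstant eigenfunction, which is impossible. So $\mathcal S^\perp=\{0\}$. ∎

*Proof of Theorem 3—* Fix $c$, and let primes denote the competing device. The spaces $\mathcal S_n$ grow strictly until they stabilise. By the Lemma, $\mathcal S_{M-1}=\mathcal S_M=\mathbb R^M$.

By Eq. (13), the two devices have the same Gram matrices for words of length at most $M$. Hence $Jo_w=o'_w$ defines an isometry $J:L^2(\pi_c)\to L^2(\pi'_c)$ with $J1=1$.

The words of length $M-1$ span the whole space, so $JK\Theta_y=K'\Theta'_yJ$. Summing over $y$ gives $JK=K'J$. Therefore $K'(J\Theta_y-\Theta'_yJ)=0$, and the injectivity of $K'$ gives

$$J\Theta_y=\Theta'_yJ.$$

It follows that $Jf(\xi)=f(\xi')$ for every polynomial $f$. The choice $f(\cdot)=\prod_x|\cdot-\xi(x)|^2$ shows that $\xi'$ almost everywhere takes one of the $M$ true signal values. It therefore defines a map $X$ from the competitor's states to the true states, and this map does not depend on $c$. For every function $u$ of the true state,

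$$K'_c(u\circ X)=(K_cu)\circ X,\qquad \Theta'_y=\Theta_y\circ X.$$

The process $(h_n,X(x'_n))$ is thus a stationary version of the true closed-loop chain. By uniqueness, its law is $\mu$. For $N=k=1$, the map $X$ consequently sends $P'$ to $P$ and $R'$ to $R$.

Apply Eq. (7) to the competitor with $a=1+\sigma^{(i)}\circ X$, where $\sigma$ belongs to the true device. Letting $i\to\infty$ gives $\langle W\rangle'\ge\langle W\rangle$. ∎

*Proof of Theorem 4—* The two devices will be related by an intertwining matrix, as in Ref. [20]. The matrix will have negative entries, as can occur between equivalent aggregated Markov models [21].

Call the two states $1$ and $2$, and let $L_c$ be the generators. Put

$$m_c=\pi_c(1)+\pi_c(2),\qquad t_c=\frac{\pi_c(1)}{m_c},\qquad \tau_t=(t,1-t).$$

Different switching energies mean that $t_+\ne t_-$. For small $\epsilon>0$, factor the quadratic

$$S(t)=(1-\epsilon)\,t(1-t)+\epsilon\,(t-t_-)(t_+-t)=(t-\alpha_0)(\alpha_1-t).$$

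Here $\alpha_0\to0$ and $\alpha_1\to1$ as $\epsilon\to0$.

Add a state $0$ with the same signal as $1$ and $2$. On $\{0,1,2\}$, define the affine family of vectors

$$\rho_t=\Big(\epsilon,\ (1-\epsilon)\frac{t-\alpha_0}{\alpha_1-\alpha_0},\ (1-\epsilon)\frac{\alpha_1-t}{\alpha_1-\alpha_0}\Big).$$

These are positive probability vectors for $t$ between $t_-$ and $t_+$, endpoints included. Their Fisher information is

$$\mathcal J(t)=\sum\frac{\dot\rho_t^2}{\rho_t}=\frac{1-\epsilon}{S(t)}.$$

It equals the Fisher information $1/[t(1-t)]$ of $\tau_t$ at $t_\pm$, and it is strictly smaller in between. For an affine family, Taylor's formula gives the relative entropy as $D(\rho_s\|\rho_t)=\int_t^s(s-u)\mathcal J(u)\,du$. Hence

$$\Delta_\pm\equiv D(\tau_{t_\pm}\|\tau_{t_\mp})-D(\rho_{t_\pm}\|\rho_{t_\mp})>0. \tag{15}$$

Let $\Lambda$ be the matrix from old to new states whose rows $1$ and $2$ are $\rho_{t=1}$ and $\rho_{t=0}$, and whose other rows are those of the identity. Its rows sum to one, and $\tau_t\Lambda=\rho_t$. Define

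$$\pi'_c=\pi_c\Lambda>0,\qquad J_c=\operatorname{diag}(1/\pi'_c)\,\Lambda^{\mathsf T}\operatorname{diag}(\pi_c),$$

so that $J_c1=1$.

With weight $1/\tau_{t_c}$, the vectors $\tau_{t_c}$ and $(1,-1)$ have Gram matrix $\operatorname{diag}(1,\mathcal J(t_c))$. Their images $\rho_{t_c}$ and $\dot\rho$ have the same Gram matrix with weight $1/\rho_{t_c}$. Therefore

$$\Lambda\operatorname{diag}(1/\pi'_c)\Lambda^{\mathsf T}=\operatorname{diag}(1/\pi_c),$$

which says that $\Lambda J_c$ is the identity.

Choose $\gamma$ larger than every escape rate, and set

$$L'_c=J_c(L_c+\gamma)\Lambda-\gamma.$$

Then $L'_c1=0$, the matrix $\operatorname{diag}(\pi'_c)L'_c$ is symmetric, and $\Lambda L'_c=L_c\Lambda$.

It remains to check that the rates are positive. As $\epsilon\to0$, the rates between old states tend to those of $L_c$. The rates out of state $0$ tend to

$$t_c(L_c+\gamma)(1,\cdot)+(1-t_c)(L_c+\gamma)(2,\cdot)>0.$$

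The rates into state $0$ have the same sign, by symmetry. So we may fix $\epsilon$ small enough that both $L'_c$ are generators with positive rates and detailed balance. This choice does not involve $\Delta t_{\rm m}$.

States $0,1,2$ share a signal, so $\Lambda\Theta'_y=\Theta_y\Lambda$. Hence $\mu\Lambda$ has total mass one and is invariant under the new closed-loop matrix. That matrix is positive, so $\mu\Lambda$ is its stationary distribution. Moving $\Lambda$ through Eq. (2) shows that all record probabilities agree.

Let $\nu_{cc'}(x)$ be the probability of a switch from $c$ to $c'$ in state $x$, and let $\delta=\nu_{-+}-\nu_{+-}$. Then

$$\beta\langle W\rangle=\sum_x\delta(x)\ln\frac{\pi_-(x)}{\pi_+(x)},$$

and the same formula holds for the new device with $\delta'=\delta\Lambda$. On $\{1,2\}$, write $\delta=a_-\tau_{t_-}-a_+\tau_{t_+}$. The terms with $\ln(m_-/m_+)$ cancel between the two devices, and we obtain

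$$\beta\langle W\rangle-\beta\langle W\rangle'=a_-\Delta_-+a_+\Delta_+. \tag{16}$$

Let $\chi_c(x)$ be the probability of choosing $c$ in state $x$. As $\Delta t_{\rm m}\to\infty$, the controls form a Markov chain with positive transition probabilities $\sum_x\pi_c(x)\chi_{c'}(x)$ and stationary weights $p_\pm>0$. In this limit, $\nu_{cc'}\to p_c\pi_c\chi_{c'}$, and so

$$a_\pm\to p_\pm m_\pm\chi_\mp(1).$$

Both limits are nonnegative. They are not both zero, since $\chi_+(1)+\chi_-(1)=1$. By Eq. (15), the difference (16) is positive for all sufficiently large $\Delta t_{\rm m}$. ∎

*Proof of Theorem 5—* Fix $c\ne c'$. Let $\iota:L^2(\pi_{c'})\to L^2(\pi_c)$ be the identity map on functions. It is bounded, and $\iota^*\iota$ is multiplication by $G=\pi_c/\pi_{c'}\in[e^{-E},e^E]$.

Define $O_c\alpha=\sum_w\alpha_wo_w^c$. By Eq. (13),

$$F^{cc}=O_c^*O_c,\qquad F^{cc'}=O_c^*\,\iota\,O_{c'}.$$

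The orthogonal projection onto $\mathcal S_n^c$ is $\Pi_n^c=O_c(F^{cc})^+O_c^*$. Consequently,

$$O_{c'}\mathsf G^{cc'}=G_nO_{c'},\qquad G_n=\Pi_n^{c'}\iota^*\Pi_n^c\,\iota\,\Pi_n^{c'}.$$

The matrix $\mathsf G^{cc'}$ vanishes on $\ker O_{c'}$. On the orthogonal complement of that kernel, it is similar to the restriction of $G_n$ to $\mathcal S_n^{c'}$. It is therefore diagonalisable with nonnegative eigenvalues. Since $O_{c'}\mathbf 1=1$,

$$O_{c'}\ln_E(\mathsf G^{cc'})\mathbf 1=\ln_E(G_n)1.$$

By the Lemma, both projections tend strongly to the identity. Thus $G_n\to G$ strongly, with $0\le G_n\le e^E$. Uniform polynomial approximation of $\ln_E$ on $[0,e^E]$ gives $\ln_E(G_n)1\to\ln G$ in $L^2(\pi_{c'})$.

Let $\nu_{cc'}$ be the law of the state on the event of a switch from $c$ to $c'$. Then $s_w^{cc'}=\int o_w^{c'}d\nu_{cc'}$. Since $\nu_{cc'}\le\sum_h\mu_h$, its density lies in $L^2(\pi_{c'})$. The $(c,c')$ term of Eq. (12) therefore tends to $\int\ln G\,d\nu_{cc'}$. Summing these limits gives Eq. (1). ∎

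*Harmonic engine—* Choose units with unit equilibrium variance and trap centres $\pm L$. For some $0<r<1$ and independent standard Gaussians $\zeta_n$,

$$x_{n+1}=rx_n+(1-r)c_nL+\sqrt{1-r^2}\,\zeta_n.$$

Iterating, $x_n-r^nx_0$ is the sum of a term bounded by $L$ and a centred Gaussian of variance below one. In a periodic state, $|x_n|$ is therefore stochastically dominated by $L+|\zeta_0|$.

Given $(x_n,c_n)$, the next state is Gaussian with variance $1-r^2$. Its mean lies at a distance $b\le r|x_n|+2L$ from the centre of trap $c$. Its density relative to $\pi_c$ has $L^2(\pi_c)$ norm

$$(1-r^4)^{-1/4}\exp\frac{b^2}{2(1+r^2)}.$$

This has a finite average, because $r^2/(1+r^2)<1$. Minkowski's inequality then gives $g_{hc}\in L^2(\pi_c)$.
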